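# Optimal Progressive Recall for Entity Resolution with Large Entities and Weak Scores

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online entity resolution (ER) uses an oracle to find matching record pairs as early as possible. Firmani, Saha and Srivastava measure this by *progressive recall*, the area under the recall curve, and compare strategies with an ideal one that already knows the clustering. We determine how much progressive recall is attainable when every question is counted. We assume that the average record has $\omega(\log^3 n)$ duplicates, and that similarity scores are absent or weak. For every such list of cluster sizes, we give an explicit bound on the average recall of all adaptive randomized strategies. One strategy meets the bound up to an additive $o(1)$, at all horizons at once, without knowing the sizes. Recall at a single budget behaves differently. Up to an additive $o(1)$, the same strategy obtains $27/32$ of the best recall at every budget, this constant is exact for it, and no strategy can guarantee more than $0.91$.

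## 1. INTRODUCTION

Entity resolution groups the records of a data set by the real-world entity they describe. In the oracle model [13, 14], a strategy asks whether two records match, and obtains further matches by transitivity. A user who may stop at any moment wants most matches to appear early. Firmani, Saha and Srivastava [6] capture this with *progressive recall*, the area under the curve of recall against questions asked.

Their benchmark $s^*$ knows the clustering. It completes the clusters one at a time, from the largest to the smallest, and receives no negative answer until it has found every match. The strategies of [6] imitate this order, and their progressive recall is analyzed by counting positive answers only. When the scores are poor, however, negative answers can take up most of the budget. It is then unclear how close to $s^*$ one can get, or whether its order is still the right one.

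Consider the following example. A bibliography has $n$ entries under one author name, split evenly between two people, and the similarity function cannot tell them apart. One strategy compares a single entry with all the others, and then does the same among those left over. Another takes the entries in random order and tries each against the groups formed so far. For large $n$, their recall is as follows.

| questions asked | $n$ | $5n/4$ | $3n/2$ |
|---|---|---|---|
| one cluster at a time | $1/2$ | $5/8$ | $1$ |
| one record at a time | $4/9$ | $25/36$ | $1$ |

The curves cross, so the order of $s^*$ does not maximize recall at every budget. Yet the *area* under the first curve is never smaller, and the two areas become equal exactly at the end. We prove that this dominance in area is general. It holds for unequal clusters and against every strategy.

### 1.1 Contributions

We count all questions, and work in the edge noise model under two conditions, stated precisely in Section 2.2. The average record has $\omega(\log^3 n)$ duplicates. The $\chi^2$-divergence between the two score distributions is $o(1/n_1)$, where $n_1$ is the largest cluster size. The sizes are otherwise arbitrary, and most records may be singletons.

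First, we prove a lower bound on the cost of *partial* progress. With high probability, the whole run of any strategy is dominated by an increasing path in a simplex, along which cost is linear and recall is quadratic (Theorem 1).

Second, we solve the resulting optimization problem. This gives the optimal average recall over every horizon, up to an additive $o(1)$. A single strategy, which resolves clusters in nearly decreasing order of size, attains it at all horizons (Theorem 2).

Third, we show that this strategy obtains $27/32$ of the best recall at every budget, up to an additive $o(1)$ (Theorem 3). For many equal clusters we find the best recall exactly, and see that $27/32$ is tight for this strategy (Proposition 2). No strategy can guarantee more than $0.91$ at all budgets (Proposition 3).

### 1.2 Related Work

**Progressive recall.** Early delivery of matches was studied empirically in [12, 15]. The closest work to ours is [6], which defines the objective and bounds the performance of particular strategies on positive answers. We know of no earlier work that determines the attainable progressive recall to first order when negative answers are counted.

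**Total number of questions.** Resolving $k$ clusters without scores takes $\Theta(nk)$ questions in the worst case [4]. Devanny et al. [5] prove a lower bound of this order for equal clusters. Their upper bounds count questions separately for each pair of clusters, as our lower bound does. Lutz et al. [9] analyze record-at-a-time strategies under independent labels and conjecture their optimality for the total cost. Mazumdar and Saha analyze the strategies of [13, 14] under edge noise [10]. They also bound the optimal total cost to within a logarithmic factor [11], using a change of measure on the scores. These results concern the end of the process rather than the curve leading to it.

**Techniques.** Removing the whole cluster of a chosen record is the pivot step of Ailon et al. [1]. García-Soriano et al. [7] show that a budgeted version has worst-case optimal clustering error up to a constant factor. Tracking the two possible colorings of each connected set of questions is standard for the majority problem [2]. We also use isotonic regression [3].

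### 1.3 Outline

Section 2 gives the model, Section 3 the lower bound, and Section 4 the strategies. We compare the two in Section 5, and treat equal clusters in Section 6.

## 2. PROBLEM FORMULATION

A set $V$ of $n\ge3$ records is partitioned uniformly at random into clusters $c_1,\dots,c_k$ of given sizes $n_1\ge\dots\ge n_k$. Let $E^+$ be the set of matching pairs, and let
$$S=\sum_i n_i^2=2|E^+|+n.$$
Given the partition, each pair has an independent score, drawn from $f_+$ if it matches and from $f_-$ otherwise. We write $\chi=\int (df_-/df_+)^2\,df_+-1$, with $\chi=\infty$ if the density does not exist. Having no scores corresponds to $\chi=0$.

A *strategy* sees all scores and asks one pair per step. The oracle answers correctly. In our lower bounds the strategy may be adaptive, randomized and computationally unbounded. It may know the sizes, the two distributions and the horizon.

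### 2.1 Progressive Recall

As in [6], $\texttt{recall}(t)$ is the fraction of $E^+$ that is connected by positive answers among the first $t$ questions, and
$$\texttt{precall}(t)=\sum_{t'=1}^t\texttt{recall}(t').$$
Thus $\texttt{precall}(t)/t$ is the average recall up to the horizon $t$.

Let $T_i=\sum_{j\ge i}n_j$ and $D=\sum_iT_i$. For $y\in[0,1]^k$ define
$$F(y)=\sum_i n_i^2y_i^2,\qquad \operatorname{cost}(y)=\sum_iT_iy_i .$$
One can read $y_i$ as the fraction of $c_i$ that has been assembled. Let
$$Y=\{y: 1\ge y_1\ge\dots\ge y_k\ge0\}.$$
This is a simplex with vertices $e_0,\dots,e_k$, where $e_m$ consists of $m$ ones followed by zeros.

Let $\ell(t)$ be the point of the form $(1,\dots,1,x,0,\dots,0)$ whose cost is $\min\{t,D\}$. Our bounds use three functions:
$$G(t)=F(\ell(t)),\qquad A(t)=\int_0^tG(\tau)\,d\tau,\qquad G^*(t)=\max_{y\in Y,\ \operatorname{cost}(y)\le t}F(y).$$

### 2.2 Oracle problem

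PROBLEM 1. *Given the cluster sizes, find the largest attainable $\texttt{precall}(t)$ for each $t$, and decide whether one strategy attains it for all $t$.*

We fix an accuracy $\varepsilon\in(0,1/20]$, which may depend on $n$, and assume:

- **(D)** *Many duplicates:* $S\ge\varepsilon^{-5}\,n\ln^3n$.
- **(W)** *Weak scores:* $\chi\le\varepsilon^3/n_1$.

Since $S\le n^2$, condition (D) implies $1/n\le\varepsilon$. Constants in $O(\cdot)$ are absolute, and "with high probability" (w.h.p.) means with probability $1-O(1/n)$.

Condition (W) excludes the low-noise parameters studied in [6]. A restriction of roughly this order is needed. For score distributions with a fixed finite support and squared Hellinger distance $\mathcal H^2$, the algorithm of [11] recovers the clusters w.h.p. with $O(k^2\log n/\mathcal H^2)$ questions, and $n$ more questions confirm all matches. For $k\to\infty$ equal clusters, this is $o(D)$ as soon as $\mathcal H^2=\omega(\log n/n_1)$.

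## 3. COST OF POSITIVE ANSWERS

The *rank* $r_i(t)$ of $c_i$ is $n_i$ minus the number of components of $c_i$ under the positive answers to the first $t$ questions. At least $r_i(t)$ questions have been asked inside $c_i$, and at most $\binom{r_i(t)+1}{2}$ of its pairs are known. We show that rank must be paid for with negative answers, starting with two colors.

LEMMA 1. *Color finitely many records independently, red with probability $p\in(0,1)$ and blue with probability $q=1-p$. A strategy asks a bounded number of pairs. Let $\nu$ be the number of questions whose records have different colors.*

*a. Suppose that each answer tells whether the colors agree. Let $r$ be the final rank of the red set, and $\gamma=\min\{1+\varepsilon q/p,\ 1/(1-\varepsilon)\}$. Then $\mathsf E[\gamma^r(1-\varepsilon)^\nu]\le1$.*

*b. Suppose that each answer reveals both colors. Let $r$ be the number of red records revealed, and $\gamma=1+\varepsilon q$. Then the same bound holds.*

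PROOF. (a) We may assume that the strategy is a deterministic decision tree. Give red the weight $P=p\gamma$ and blue the weight $Q=q$. The weight of a coloring is the product of the weights of its records. Set $\theta=\min\{P,Q\}/(P+Q)$ and
$$\psi(X,X')=X+X'-\varepsilon\min\{X,\ X',\ \theta(X+X')\}.$$
By the choice of $\gamma$,
$$\psi(P,Q)=P+Q-\varepsilon\min\{P,Q\}=\max\{P+(1-\varepsilon)Q,\ (1-\varepsilon)P+Q\}=1. \tag{1}$$

At a node of the tree, consider the graph of all questions asked so far. Each component $K$ has two colorings consistent with the answers, with weights $X_K$ and $X'_K$. Define
$$\Psi=(1-\varepsilon)^\nu\prod_K\psi(X_K,X'_K).$$
At the root $\Psi=1$. We claim that $\Psi$ at any node is at least the sum of $\Psi$ over its children. A question inside a component has only one possible answer, so the claim is clear for it.

Suppose that a question joins two components. As $\psi$ is homogeneous, we may normalize their weights to $(a,1-a)$ and $(b,1-b)$, where the first coloring makes the asked record red. A positive answer gives the weights $(ab,(1-a)(1-b))$. A negative answer gives $(a(1-b),(1-a)b)$, whose sum we call $\mu$.

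Let $a'=\min\{a,1-a,\theta\}$ and $b'=\min\{b,1-b,\theta\}$. The function $\mu$ is affine in each variable. Checking the corners of $[a',1-a']\times[b',1-b']$ gives
$$\min\{\mu,1-\mu\}\ \ge\ a'+b'-2a'b'\ \ge\ b'.$$
So $\theta\mu$, $\theta(1-\mu)$ and all four new weights are at least $a'b'$. Apart from a common factor, the two children therefore sum to at most
$$(1-\mu-\varepsilon a'b')+(1-\varepsilon)(\mu-\varepsilon a'b')
=1-\varepsilon\mu-\varepsilon(2-\varepsilon)a'b'\le(1-\varepsilon a')(1-\varepsilon b').$$
The right side is $\psi(a,1-a)\psi(b,1-b)$, which proves the claim. Hence $\Psi$ sums to at most 1 over the leaves.

At a leaf, a component with $d\ge1$ red records contributes at most $d-1$ to $r$. So the leaf contributes at most $(1-\varepsilon)^\nu\prod_K\omega_K$ to the expectation. Here $\omega_K$ is the sum of the two weights of $K$, each divided by $\gamma$ if that coloring has a red record. It remains to show that $\omega_K\le\psi(X_K,X'_K)$.

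If both colorings have a red record, then $\omega_K=(X_K+X'_K)/\gamma$. This suffices, since (1) gives $1-\varepsilon\theta=1/(P+Q)\ge1/\gamma$. Otherwise $K$ is monochromatic, say of size $d$. By (1), $P-p=\varepsilon\min\{P,Q\}$, so
$$\omega_K=P^d+Q^d-(P-p)P^{d-1}\le P^d+Q^d-\varepsilon\min\{P,Q\}^d\le\psi(P^d,Q^d).$$

(b) We check that each question multiplies $\gamma^r(1-\varepsilon)^\nu$ by a factor whose conditional mean is at most 1. This is clear for two revealed records. For a new record and a revealed red one, the mean is $p\gamma+q(1-\varepsilon)\le1$. For a new record and a revealed blue one, it is $p\gamma(1-\varepsilon)+q\le1$. For two new records, it is
$$p^2\gamma^2+2pq\gamma(1-\varepsilon)+q^2=1+\varepsilon^2pq^2(p-2)\le1.\qquad\square$$

We apply part (a) to pairs of large clusters, and part (b) to a large cluster and a group of small ones. For $x\in[0,1]^k$ let
$$L(x)=\sum_in_ix_i+\sum_{i<j}n_j\max\{x_i,x_j\}.$$

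LEMMA 2. *Assume (D) and (W). For every strategy, w.h.p. there is a coordinatewise non-decreasing sequence $x(0),x(1),\ldots\in[0,1]^k$ such that, for all $t$,*
$$L(x(t))\le t\qquad\text{and}\qquad \texttt{recall}(t)\le F(x(t))/S+O(\varepsilon).$$

PROOF. Deleting repeated questions can only raise recall, so it suffices to consider $t\le n^2$. Let $g=\varepsilon^{-3}\ln(n+1)$. We divide the clusters into *parts*. Each cluster of size at least $g$ is a part by itself. The others are packed into *groups* of total size in $[g,2g)$, leaving over fewer than $g$ records. This division depends only on the sizes.

*One cluster and one part.* Fix $t$, a cluster $c_i$ with $n_i\ge g/\varepsilon$, and another part $Z$. Let $\nu$ count the questions between $c_i$ and $Z$ up to time $t$. Put $m=\min\{n_i,|Z|\}\ge g$ and $U=c_i\cup Z$. The number $M$ of non-matching pairs inside $U$ is at most $2n_1m$.

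Consider a modified experiment in which all scores inside $U$ are drawn from $f_+$. Condition on the set $U$, the clusters outside it, all scores and the strategy's coins. Then $c_i$ is a uniform $n_i$-subset of $U$, and only questions inside $U$ have undetermined answers.

Now color $U$ independently instead, with red standing for $c_i$ and $p=n_i/|U|$. Stop the strategy if it meets answers on which it is undefined. If $Z$ is a cluster of size at least $g$, apply Lemma 1(a). If $Z$ is a group, apply Lemma 1(b). In the latter case we answer questions between blue records as follows. We shuffle the $|Z|$ cluster labels of $Z$ in advance, hand them to blue records as these are revealed, and stop if they run out.

Conditioning on exactly $n_i$ red records restores the modified experiment. This event has probability at least $1/(n+1)$, since $n_i$ is the mode of the number of red records. By Markov's inequality, the event
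$$\gamma^{r_i(t)}(1-\varepsilon)^\nu\ge e^u$$
has probability at most $(n+1)e^{-u}$ in the modified experiment.

The likelihood ratio of the true experiment to the modified one has second moment $(1+\chi)^M\le e^{\chi M}$. Take $u=\chi M+11\ln(n+1)$. By Cauchy–Schwarz, the event has true probability at most $(n+1)^{-5}$. So w.h.p. it fails for all $t$, $i$ and $Z$, and we assume this from now on.

In both cases $\gamma\ge1+\varepsilon\rho$ with $\rho=(1-2\varepsilon)m/n_i$. For a group, this uses $|Z|\le2\varepsilon n_i$. We have $\ln\gamma\ge\rho\varepsilon(1-\varepsilon)$ and $\varepsilon\le-\ln(1-\varepsilon)\le\varepsilon/(1-\varepsilon)$. Also, (W) gives $u/\varepsilon\le2\varepsilon^2m+11\varepsilon^2g$. Therefore
$$\nu\ \ge\ (1-\varepsilon)^2\rho\, r_i(t)-u/\varepsilon\ \ge\ (1-4\varepsilon)\frac{r_i(t)}{n_i}\,m-13\varepsilon^2m. \tag{2}$$

*Summing up.* Set $\bar x_i=r_i(t)/n_i$ if $n_i\ge g/\varepsilon$ and $r_i(t)\ge\varepsilon n_i$, and $\bar x_i=0$ otherwise. This is non-decreasing in $t$. By (2), $\nu\ge(1-17\varepsilon)\bar x_im$.

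For two clusters of size at least $g$, use this bound for the one with the larger $\bar x_i$. Smaller clusters have $\bar x_j=0$, so their terms in $L(\bar x)$ are covered by the bounds for groups. The exception is the leftover clusters, whose terms total at most $\varepsilon\sum_in_i\bar x_i$. Finally, at least $\sum_in_i\bar x_i$ questions lie inside clusters. All these sets of questions are disjoint, so $t\ge(1-17\varepsilon)L(\bar x)$.

By (D),
$$\sum_ir_i(t)(r_i(t)+1)\le F(\bar x)+\varepsilon^2S+ng/\varepsilon+n=F(\bar x)+O(\varepsilon S).$$
Dividing by $S-n$ bounds the recall. The vector $x(t)=(1-17\varepsilon)\bar x$ has the required properties. □

The vector $x(t)$ may favor small clusters over large ones. The next lemma removes this freedom in a way that is consistent over time.

LEMMA 3. *There is a map $x\mapsto y$ from $[0,1]^k$ to $Y$ that preserves the coordinatewise order and satisfies $\operatorname{cost}(y)\le L(x)$ and $F(y)\ge F(x)$.*

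PROOF. *Sorting.* First sort the numbers $z_i=n_ix_i$ in non-increasing order. This preserves the coordinatewise order and the value of $F$. To see that $L$ does not grow, consider exchanging $z_i<z_j$, where $j=i+1$.

The new coordinates $z_j/n_i$ and $z_i/n_j$ lie in $[x_i,x_j]$, and their sum is at most $x_i+x_j$. So we stay in $[0,1]^k$, the sum $\sum_l z_l$ is unchanged, and the term of the pair $(i,j)$ does not grow. An index $l>j$ contributes, together with $i$ and $j$,
$$n_l\max\{x_i+x_j,\ \max\{x_i,x_j\}+x_l,\ 2x_l\},$$
which does not grow. An index $l<i$ contributes
$$\max\{(n_i+n_j)x_l,\ z_i+z_j,\ n_ix_l+z_j,\ n_jx_l+z_i\}.$$
After the exchange, the last two entries are both at most the old value of $n_ix_l+z_j$. So this term does not grow either.

*Pooling.* Now let $z$ be sorted. Take the least concave majorant of the points $(\sum_{j\le m}n_j,\sum_{j\le m}z_j)$, $0\le m\le k$, and let $y_i$ be its slope on the $i$-th interval. Then $y\in Y$. The standard formula for isotonic regression [3],
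$$y_i=\min_{a\le i}\ \max_{b\ge i}\ \frac{z_a+\dots+z_b}{n_a+\dots+n_b},$$
shows that this step also preserves the coordinatewise order.

The indices split into blocks $[a,b]$ on which $y$ is constant and $\sum_{j=a}^m(n_jy_j-z_j)\ge0$, with equality at $m=b$. By Abel summation, $\sum_{j=a}^b\lambda_j(n_jy_j-z_j)$ is non-negative for non-increasing $\lambda$, and non-positive for non-decreasing $\lambda$. Taking $\lambda=z$ gives
$$F(y)-F(x)\ge2\sum_jz_j(n_jy_j-z_j)\ge0.$$

In $L(x)$, replace $\max\{x_i,x_j\}$ by $x_j$ when $i<j$ share a block, and by $x_i$ otherwise. The result is $\sum_j\lambda_jz_j$, where $\lambda_j=j-a+1+T_{b+1}/n_j$ for $j\in[a,b]$ and $T_{k+1}=0$. These coefficients are non-decreasing in each block. For $y$, the same replacement is exact. Hence
$$L(x)\ge\sum_j\lambda_jz_j\ge\sum_j\lambda_jn_jy_j=L(y)=\operatorname{cost}(y).\qquad\square$$

THEOREM 1. *Assume (D) and (W). For every strategy, w.h.p. there is a coordinatewise non-decreasing sequence $y(0),y(1),\ldots\in Y$ such that, for all $t$,*
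$$\operatorname{cost}(y(t))\le t\qquad\text{and}\qquad\texttt{recall}(t)\le F(y(t))/S+O(\varepsilon).$$

PROOF. Apply the map of Lemma 3 to the sequence of Lemma 2. □

## 4. ORACLE STRATEGIES

**Node ordering.** The strategy $s_{\text{node}}$ is that of Vesdapunt et al. [13] with the scores ignored. It takes the records in random order. Each is asked against the known clusters, in their order of creation, until it matches one or starts a new one.

**Sweep ordering.** A *sweep* asks one record against all remaining records and removes its cluster. The strategy $s_{\text{sweep}}$ in Algorithm 1 uses sampling to sweep the clusters in nearly decreasing order of size. It uses neither the scores nor the sizes. Below, $C$ is a large constant and a pair $(u,u)$ counts as a match. We charge for every question, even when its answer is already known.

**Algorithm 1** $s_{\text{sweep}}(\varepsilon)$.

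```
 1: R ← V;  h ← n
 2: while R is not empty do
 3:    N ← |R|
 4:    if N ≥ h then
 5:       ask ⌈C N² ln n / h²⌉ independent uniform pairs (u,v) from R × R
 6:       for each matching draw (u,v) do
 7:          ask u against ⌈C N ln n / (ε² h)⌉ independent uniform records of R
 8:          mark u if N · (fraction of matches) ≥ (1 − ε) h
 9:       for each marked u that is still in R do
10:          ask u against all of R in random order
11:          remove the cluster of u from R
12:    h ← h / (1 + ε)
```

PROPOSITION 1. *Assume (D). Then w.h.p., for all $t$, the strategy $s_{\text{sweep}}(\varepsilon)$ has*
$$\texttt{recall}(t)\ge G\big(t/(1+5\varepsilon)\big)/S-O(\varepsilon).$$

PROOF. Call an iteration of the outer loop a *phase*. Suppose that a phase with $N\ge h$ starts with all clusters in $R$ of size at most $(1+\varepsilon)h$. A draw in line 5 then matches with probability at most $2h/N$. By Chernoff bounds, the following hold with probability at least $1-n^{-3}$:

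- every cluster of size at least $h$ contains a draw;
- there are $O(N\ln n/h)$ matching draws;
- every size estimate in line 8 is within $\varepsilon h$ of the truth.

The phase then sweeps all clusters of size at least $h$, and none of size below $(1-2\varepsilon)h$. So the assumption passes to the next phase, as it also does when $N<h$. Thus w.h.p. there are $J=O(\varepsilon^{-1}\ln n)$ phases. Each spends at most $BN^2/h^2$ questions on sampling, where $B=O(\varepsilon^{-2}\ln^2n)$.

*The order.* Let $n'_1,\dots,n'_k$ be the sizes in the order swept, and define $T'_i$ and $G'$ from this order as in Section 2.1. With $\lambda=(1+\varepsilon)/(1-2\varepsilon)$, we have $n'_j\le\lambda n'_i$ whenever $i\le j$. Hence $n_i/\lambda\le n'_i\le\lambda n_i$ and $T'_i\le\lambda T_i$. It follows that
$$G'(w)\ge G(w/\lambda)/\lambda^2. \tag{3}$$

*The sweeps.* We use Hoeffding's bound for sampling without replacement [8]. W.h.p., for all $i$ and $x$, the first $x$-fraction of the $i$-th sweep meets $xn'_i\pm O(\sqrt{n'_i\ln n})$ members of its cluster. Twice the number of pairs this yields is at least $x^2n_i'^2-O(\varepsilon n_i'^2+n'_i\ln n/\varepsilon)$. By (D), the recall after $w$ sweep questions is at least $G'(w)/S-O(\varepsilon)$.

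*The delay from sampling.* Fix an integer $w\le\sum_iT'_i$. Consider a phase with $N\ge h$ that starts after $w_0\le w$ sweep questions. Call it *recent* if
$$w-w_0<\frac{JB}{\varepsilon}\cdot\frac{N^2}{h^2}.$$
If it is not recent, its sampling costs at most $\varepsilon w/J$. So when no phase is recent, the first $w$ sweep questions are asked by time $(1+\varepsilon)w$.

Otherwise let $w_0,N,h$ belong to the first recent phase. The first $w_0$ sweep questions are asked by time $(1+\varepsilon)w$, and we show that the others add little. Let $x_i$ be the fraction of the $i$-th sweep lying between $w_0$ and $w$, and let $\mu=\sum_ix_in'_i\le N$. These clusters have size at most $2h$, so
$$w-w_0=\sum_ix_iT'_i\ge\frac1{2h}\sum_ix_in'_iT'_i\ge\frac1{2h}\int_0^\mu(N-z)\,dz\ge\frac{\mu N}{4h}.$$
Consequently
$$G'(w)-G'(w_0)\le2h\mu\le8JBN/\varepsilon=O(\varepsilon^{-4}n\ln^3n)=O(\varepsilon S).$$

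In both cases the recall at time $(1+\varepsilon)w$ is at least $G'(w)/S-O(\varepsilon)$. Rounding $w$ changes $G'$ by $O(n)$, and $G'$ is constant beyond $\sum_iT'_i$. The claim follows from (3) and $(1+\varepsilon)\lambda\le1+5\varepsilon$. □

## 5. ANALYSIS OF STRATEGIES

Theorem 1 allows any increasing path in $Y$, whereas $s_{\text{sweep}}$ follows $\ell$. One inequality controls the comparison. For $i<j$ let
$$d_{ij}=n_j^2T_i-2n_i^2T_j.$$
A single $d_{ij}$ can be positive, but its partial sums over $j$ cannot.

LEMMA 4. *For every $i$ and all $u_{i+1}\ge\dots\ge u_k\ge0$, we have $\sum_{j>i}d_{ij}u_j\le0$.*

PROOF. It suffices to prove $\sum_{j=i+1}^md_{ij}\le0$ for each $m$. Scale the sizes so that $n_i=1$. With all sums over $i<j\le m$, let $\sigma=\sum n_j$ and $Q=\sum n_j^2\le\sigma$. Then
$$2\sum T_j\ge2\sum n_jT_j=\sigma^2+Q+2\sigma T_{m+1}\ge Q(\sigma+1+T_{m+1})=QT_i.\qquad\square$$

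### 5.1 Maximizing Progressive Recall

LEMMA 5. *Every coordinatewise non-decreasing, piecewise linear path $y$ in $Y$ from $0$ to a point $a$ satisfies*
$$\int F(y)\,d\operatorname{cost}(y)\le A(\operatorname{cost}(a)).$$

PROOF. *The best path to $a$.* Let $I_{ij}=\int y_i^2\,dy_j$. The integral equals $\sum_{i,j}n_i^2T_jI_{ij}$, and $I_{ii}=a_i^3/3$. For $i<j$, integration by parts and $y_i\ge y_j$ give
$$I_{ij}=a_i^2a_j-2\int y_iy_j\,dy_i\le a_i^2a_j-2I_{ji}.$$
So the integral is at most $H(a)+\sum_{i<j}d_{ij}I_{ji}$, where
$$H(a)=\frac13\sum_in_i^2T_ia_i^3+\sum_{i<j}n_i^2T_ja_i^2a_j .$$
For fixed $i$, the numbers $I_{ji}$ are non-negative and non-increasing in $j$. By Lemma 4, the integral is at most $H(a)$.

*The best endpoint.* The value $H(a)$ is the integral obtained by raising the coordinates one at a time, in order. In particular $A(t)=H(\ell(t))$ for $t\le D$. For $b=\ell(t)$, we have $b_i=1$ whenever $i<j$ and $b_j>0$. Hence
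$$tG(t)-3A(t)=\sum_{i<j}\big(n_j^2T_ib_j^2-2n_i^2T_jb_j\big)\le\sum_{i<j}d_{ij}b_j\le0,$$
again by Lemma 4. So $A(t)/t^3$ is non-increasing on $(0,D]$.

We now prove $H(a)\le A(t)$, where $t=\operatorname{cost}(a)$, by induction on $k$. The cases $k=0$ and $a_1=0$ are trivial. If $a_1=1$, each side equals $n_1^2T_1/3+n_1^2(t-T_1)$ plus the corresponding quantity for the sizes $n_2,\dots,n_k$. The induction hypothesis then applies. If $0<a_1<1$, the previous case applies to $a/a_1\in Y$, whose cost is $t/a_1\le D$. Therefore
$$H(a)=a_1^3H(a/a_1)\le a_1^3A(t/a_1)\le A(t).\qquad\square$$

THEOREM 2. *Assume (D) and (W). For every strategy, w.h.p.,*
$$\texttt{precall}(t)\le A(t)/S+O(\varepsilon t)\quad\text{for all }t.$$
*For $s_{\text{sweep}}(\varepsilon)$, w.h.p.,*
$$\texttt{precall}(t)\ge A(t)/S-O(\varepsilon t)\quad\text{for all }t.$$

PROOF. Interpolate the sequence of Theorem 1 linearly, and let $c(\tau)=\operatorname{cost}(y(\tau))\le\tau$. Integrating by parts twice,
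$$\int_0^tF(y)\,d\tau=\int_0^t(t-\tau)\,dF(y)\le\int_0^t(t-c(\tau))\,dF(y)=\int_0^tF(y)\,dc+(t-c(t))F(y(t)).$$
Extend the path from $y(t)$ straight toward $e_k$, until its cost is $\min\{t,D\}$. Along the extension $F$ is at least $F(y(t))$, and $F\le S$ everywhere. By Lemma 5, the right side is at most
$$A(\min\{t,D\})+S\max\{t-D,0\}=A(t).$$

Since $F(y(\tau))$ is non-decreasing, $\sum_{t'=1}^tF(y(t'))\le A(t)+F(y(t))$. Moreover $F(y(t))/S\le y_1(t)\le t/n\le\varepsilon t$. This proves the first claim.

For the second, summing Proposition 1 gives $\texttt{precall}(t)\ge A(t/(1+5\varepsilon))/S-O(\varepsilon t)$. Since $G\le S$, we have $A(t)-A(t/(1+5\varepsilon))\le5\varepsilon tS$. □

### 5.2 Maximizing Recall at One Budget

LEMMA 6. *For all cluster sizes and all $t$, we have $G^*(t)\le\frac{32}{27}G(t)$.*

PROOF. The function $F$ is convex, so its maximum is attained at a vertex of $Y\cap\{\operatorname{cost}\le t\}$. Such a vertex lies on an edge of $Y$. It thus has the form
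$$y=(1-\eta)e_j+\eta e_l,\qquad j<l,\quad0\le\eta\le1. \tag{4}$$
We may take $t=\operatorname{cost}(y)$. The first $j$ clusters contribute equally to $F(y)$ and $G(t)$, so we may delete them and assume $j=0$ and $\eta>0$. With $t'=\operatorname{cost}(e_l)$, we must show that
$$(t/t')^2\,G(t')/G(t)\le32/27.$$

Write $t=\tau+xT$, where $\tau=\operatorname{cost}(e_m)$, $T=T_{m+1}$, $m<l$ and $0<x\le1$. Scale the sizes so that $n_{m+1}=1$. Let
$$W=\sum_{i\le m}n_i^2,\qquad Q=\sum_{i=m+2}^{l}n_i^2\le T-1,\qquad\kappa=W+1+Q.$$
Then $G(t)=W+x^2$ and $G(t')=\kappa$. Lemma 4 with $i=m+1$ gives $t'\ge\tau+T+QT/2$.

The first $m$ sizes are non-increasing and at least 1. Hence $m\le\sum_{i\le m}n_i\le W$, and by Chebyshev's sum inequality,
$$\tau=mT+\sum_{i\le m}i\,n_i\le WT+W(W+1)/2.$$
So $\tau/T\le W+W(W+1)/(2Q+2)$. The bound $t/t'\le(\tau/T+x)/(\tau/T+1+Q/2)$ is non-decreasing in $\tau/T$. Substituting gives
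$$\frac t{t'}\le\frac{W(2\kappa-W+1)+2x(\kappa-W)}{\kappa(\kappa+1)}.$$
Put $M=W+1\le\kappa$ and $K=2\kappa+1\ge3$. By Cauchy–Schwarz,
$$\Big(\frac t{t'}\Big)^2\frac{G(t')}{G(t)}\le\frac{W(2\kappa-W+1)^2+4(\kappa-W)^2}{\kappa(\kappa+1)^2}=\frac{8\,[M(K-M)^2+M(M-1)]}{(K-1)(K+1)^2}.$$

Let $z=3M-K\le(K-3)/2$. Expanding,
$$4(K-1)(K+1)^2-27\,[M(K-M)^2+M(M-1)]=z^2(3K-z-3)-(6K-9)z+K^2+5K-4.$$
Here $3K-z-3\ge2K$, and $2Kz^2-(6K-9)z\ge-9K/2$. So the right side is at least $K^2+K/2-4>0$, as required. □

THEOREM 3. *Assume (D) and (W). For every strategy, w.h.p., $\texttt{recall}(t)\le G^*(t)/S+O(\varepsilon)$ for all $t$. For $s_{\text{sweep}}(\varepsilon)$, w.h.p., $\texttt{recall}(t)\ge\frac{27}{32}G^*(t)/S-O(\varepsilon)$ for all $t$.*

PROOF. The first claim follows from Theorem 1. Scaling a point of $Y$ shows that $G^*(t/(1+5\varepsilon))\ge G^*(t)/(1+5\varepsilon)^2$. The second claim now follows from Proposition 1 and Lemma 6. □

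## 6. EQUAL CLUSTERS

In this section there are $k$ clusters of size $n/k$ and no scores, so $D=n(k+1)/2$. We fix $k$, let $n\to\infty$, and take $\varepsilon=1/\ln n$.

The strategy $s_{\text{sweep}}$ then asks only polylogarithmically many sampling questions, each of which adds at most one to a rank. So its recall is $G(t)/S+o(1)$ w.h.p.

When $s_{\text{node}}$ has processed a $\tau$-fraction of the records, w.h.p. it has processed a $(\tau+o(1))$-fraction of each cluster. Each record of the $j$-th cluster created, other than the first, costs $j$ questions. Hence its recall after $\tau D$ questions is $\tau^2+o(1)$.

PROPOSITION 2. *Fix $\tau\in[0,1]$, and let $n\to\infty$ and then $k\to\infty$. The largest expected recall of any strategy after $\tau D$ questions tends to*
$$\max\{1-\sqrt{1-\tau},\ \tau^2\}.$$
*The first term is the limit for $s_{\text{sweep}}$ and the second for $s_{\text{node}}$. They cross at $\tau=(\sqrt5-1)/2$. At $\tau=8/9$, their ratio is $27/32$.*

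PROOF. Let $\phi(a)=1-(1-a)^2$. Then $\operatorname{cost}(e_m)/D=\phi(m/k)+O(1/k)$, which gives the limit for $s_{\text{sweep}}$. The crossing point and the ratio are direct calculations.

The claimed bound is continuous and increasing in $\tau$. By Theorem 3 and (4), it is enough to prove it for $\varrho=a+\eta^2(b-a)$, where $0\le a<b\le1$ and $\tau=(1-\eta)\phi(a)+\eta\phi(b)$. The cases $\eta=0$ and $\tau=1$ are immediate.

Fix $a$ and $\tau$, and let $z=(b-a)/(1-a)$. Then $\eta z(2-z)$ is fixed, so $\varrho-a$ is proportional to $1/(z(2-z)^2)$. This function is log-convex, so it is largest at an end of the range of $z$. There, either $\eta=1$ or $b=1$.

If $\eta=1$, then $\varrho=1-\sqrt{1-\tau}$. If $b=1$, then $1-\tau=(1-a)^2(1-\eta)$, so $\eta\in[0,\tau]$ and
$$1-\varrho=\sqrt{1-\tau}\,\sqrt{1-\eta}\,(1+\eta).$$
This is log-concave in $\eta$, so it is smallest at $\eta=0$ or $\eta=\tau$. These values give the two terms. □

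We now return to the example of Section 1. There, recall $1/2$ is attainable with $n$ questions, and recall $25/36$ with $5n/4$ questions.

PROPOSITION 3. *For $k=2$ and every strategy, w.h.p., either $\texttt{recall}(n)\le0.91\cdot\frac12+o(1)$ or $\texttt{recall}(\lfloor5n/4\rfloor)\le0.91\cdot\frac{25}{36}+o(1)$.*

PROOF. Let $y\le y'$ be the points of Theorem 1 at the two budgets. Then $2y_1+y_2\le2$ and $2y'_1+y'_2\le5/2$. Also $F(y)/S=(y_1^2+y_2^2)/2$.

If $y_1\le2/3$, then $y_1^2+y_2^2\le8/9$. If $2/3\le y_1\le0.948$, then by convexity $y_1^2+y_2^2\le y_1^2+(2-2y_1)^2<0.91$. Otherwise $y'_1>0.948$, and
$$y_1'^2+y_2'^2\le\tfrac54+5(1-y'_1)^2<0.91\cdot\tfrac{25}{18}.\qquad\square$$

**Benefit.** The metric $\texttt{benefit}$ of [6] is $\texttt{precall}(n-k)$ divided by its value for $s^*$. For $k$ equal clusters, the value for $s^*$ is $n(3k-1)/(6k)+o(n)$, while $A(n-k)/S=n/(3k)+o(n)$. By Theorem 2, the best attainable $\texttt{benefit}$ without scores is $2/(3k-1)+o(1)$.

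## 7. CONCLUSION

For data with many duplicates and weak scores, we determined the optimal average recall over every horizon, up to a vanishing additive error. Resolving the largest cluster first remains optimal for the area under the recall curve when negative answers are paid for. For recall itself, no strategy is optimal at all budgets.

Our results do not cover sparse data or informative scores, and they give no multiplicative guarantee at horizons where the average recall is itself $O(\varepsilon)$. Under our assumptions, the best fraction of the optimal recall that one strategy can guarantee w.h.p. at all budgets lies between $27/32$ and $0.91$. Its exact value remains open.
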